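# On Dimension-Free Gap-Dependent Rates for Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A gap $\Delta$ between optimal and suboptimal action values is expected to speed up offline reinforcement learning (RL) to the rate $1/K$, where $K$ is the number of episodes. Known bounds of this type grow with the number of states or features, so they say nothing about general kernel or overparameterized models. We determine the optimal rate when the dimension is unrestricted. For linear MDPs with parameter norm $B$ and single-policy concentrability $C$, the minimax suboptimality is

$$\min\Big\{\rho^{1/4},\ \rho^{1/3}+\frac{\rho}{\Delta^3}\Big\},\qquad \rho=\frac{CB^2}{K},$$

up to logarithms and a polynomial in the horizon. For a small fixed gap, the rate starts at $K^{-1/4}$, passes through a transient $1/K$ phase, and ends at $K^{-1/3}$. Under uniform coverage the cube-root term disappears, and the rate is $1/K$ for every bounded kernel. Partial coverage therefore raises the sample complexity from $1/\varepsilon$ to $1/\varepsilon^3$. The cube root is caused by ties between optimal actions. The same mechanism shows that the $1/K$ bound previously stated for finite-dimensional linear MDPs needs a further assumption. Without ties, $K^{-1/2}$ is attainable, but no algorithm beats $K^{-4/5}$.

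## 1 Introduction

In offline RL, a learner must choose a policy from $K$ logged episodes and cannot collect more. Logs rarely explore the whole environment, so the usual assumption is that they cover a single optimal policy.

For linear MDPs with $d$ features, pessimistic algorithms attain suboptimality of order $\mathrm{poly}(d)/\sqrt K$ under such partial coverage (Jin et al., 2021; Xie et al., 2021). Nguyen-Tang et al. (2023) asked how a learner with partial coverage can benefit from a gap between optimal and suboptimal actions. They stated a bound of order $d^3/(\Delta K)$. Related fast rates are known under uniform feature coverage (Hu et al., 2021) and for tabular MDPs (Wang et al., 2022).

These bounds are vacuous once the features outnumber the episodes. In classification, that is the regime in which a margin matters most: it replaces the dimension by the norm of the classifier and keeps the $1/K$ rate (Bartlett, 1998). The action gap plays the role of the margin in RL, which leads to the question of this paper.

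> *Can the gap replace the dimension in offline RL, and at what rate, when the data cover only one optimal policy?*

It can, but the resulting rate is $K^{-1/3}$. The rate familiar from classification requires more coverage.

### Our Contributions

| Policies covered by the data | Upper bound | Lower bound |
|---|---|---|
| One optimal policy | $\min\{\rho^{1/4},\ \rho^{1/3}+\rho/\Delta^3\}$ | matching |
| All optimal and all supported policies | $\min\{\rho^{1/4},\ \rho/\Delta^3\}$ | matching |
| The optimal policy, with no ties | $\rho^{1/2}/\Delta$ | $K^{-4/5}$ for constant $B,C,\Delta$ |

*Table 1: Suboptimality with gap $\Delta$ and $\rho=CB^2/K$. Logarithms and powers of the horizon are omitted. No bound depends on the dimension, the number of states, or the spectrum of the features.*

1. We determine the minimax rate under single-policy concentrability, jointly in $K$, $C$, $B$ and $\Delta$ (Theorems 1 and 2). The algorithm needs neither the gap nor the behavior policy.
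2. We determine the minimax rate under a stronger coverage condition (Theorem 3). The price of partial coverage is exactly the additive term $\rho^{1/3}$.
3. We show that the assumptions of Nguyen-Tang et al. (2023) allow no rate faster than $K^{-1/2}$, even in constant dimension (Proposition 1).
4. We show that removing ties improves the exponent but does not restore a dimension-free $1/K$ rate (Theorem 4).

## 2 Related Work

**Gap-dependent bounds for offline RL.** Hu et al. (2021) convert estimation error for $Q^*$ into fast rates under a margin condition. Their linear result needs a nondegenerate feature covariance. Wang et al. (2022) obtain a tabular $1/K$ rate, with a coverage coefficient that is a maximum over *all* optimal policies. Nguyen-Tang et al. (2023) assume coverage of only *one* optimal policy, together with a known behavior support and a lower bound on positive occupancies. Our results show that this distinction changes the exponent.

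Chen and Jiang (2022) and Liu et al. (2026) use gaps with unique optimal actions to obtain $K^{-1/2}$ rates for finite function classes under weak representation conditions. Ties are known to affect gap-dependent regret in online RL (Xu et al., 2021).

**Offline RL in infinite dimension.** The kernel guarantees of Jin et al. (2021) depend on eigenvalue decay. Without decay, $K^{-1/4}$ is the familiar rate of kernel regression, and it appears in the analysis of fitted Q-iteration by Long et al. (2022). Nguyen-Tang and Arora (2024) give partial-coverage bounds for nonparametric classes. For infinite-dimensional linear contextual bandits, their bound is of order $K^{-1/6}$. None of these works uses a gap.

**Techniques.** We adapt several known ideas.

- The relative deviation bounds follow margin theory (Bartlett, 1998; Srebro et al., 2010).
- The residual test is in the style of minimum-distance and multiscale estimators (Yatracos, 1985; Nemirovski, 2000).
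- Flow constraints on importance weights appear in Liu et al. (2018) and Zhan et al. (2022). We show that simple weights satisfy ours by a regularity argument in the spirit of Trevisan et al. (2009).
- The evaluation step combines balancing weights (Kallus, 2020; Hirshberg and Wager, 2021) with the idea of discarding uncovered occupancy (Huang et al., 2023).
- The lower bound in Theorem 4 hides a random subset of states, as in Foster et al. (2022).

## 3 Problem Setting

**Episodic MDPs.** An MDP has a finite but arbitrarily large state space $\mathcal S$, a set of $A$ actions, a horizon $H$, an initial distribution, transition kernels $P_h$ and mean rewards $r_h$. The observed rewards $R_h$ lie in $[0,1]$. We write $x_h=(s_h,a_h)$, and $d_h^\pi$ is its law under a policy $\pi$. For a function $u$ of state-action pairs, $u(s,\pi_h)=\sum_a\pi_h(a|s)u(s,a)$, and $\nu(u)$ is the integral of $u$ under a measure $\nu$.

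**Values and gaps.** Let $J(\pi)$ be the expected return, and let $Q^*_h$ and $V^*_h$ be the optimal value functions. The gap of a pair is $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. By telescoping,

$$\mathrm{SubOpt}(\pi):=\max_{\pi'}J(\pi')-J(\pi)=\sum_{h=1}^H\mathbb E_\pi\Delta_h(x_h).$$

**Definition 1 (Linear MDP of norm $B$).** There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|_2\le1$, and unknown $\theta_h$ and $\psi_h(s')$, such that $r_h=\langle\phi_h,\theta_h\rangle$ and $P_h(s'|\cdot)=\langle\phi_h,\psi_h(s')\rangle$. Moreover, $\|\theta_h\|_2\le B$ and $\|\sum_{s'}\psi_h(s')v(s')\|_2\le B\|v\|_\infty$ for every $v$.

The usual definition takes $B=\sqrt d$. Here $d$ is unrestricted, so the features may come from any bounded kernel. Taking $v=1$ shows that $B\ge1$.

**Offline regime.** The learner knows $B$ and receives $K$ independent episodes from a behavior policy $\mu$. A policy $\pi$ is *$C$-covered* if $d_h^\pi\le C\,d_h^\mu$ for all $h$. It is *supported* if it uses only actions to which $\mu$ gives positive probability.

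**Assumption 1 (Single-policy concentrability).** Some optimal policy $\pi^*$ is $C$-covered.

**Assumption 2 (Gap).** Every nonzero $\Delta_h(s,a)$ is at least $\Delta$, where $\Delta\in(0,H]$.

**Notation.** We set $\rho=CB^2/K$ and $\iota=\log(8AHK/\delta)$, where $\delta\in(0,1)$ is the failure probability. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. We write $[t]_0^1$ for $t$ clipped to $[0,1]$. A *$\xi$-net* of a class on a set of points is a smallest subset that approximates every member within $\xi$ at all those points, chosen by a fixed rule.

## 4 Guess, Certify and Evaluate

The algorithm enumerates short, coarse descriptions of the optimal solution, which we call *hints*. For each hint it searches for a policy that is certifiably covered by the data. It then compares the resulting policies on fresh episodes.

### 4.1 Algorithm

**Function classes.** Let $\mathcal V_h$ be the set of functions $\langle\phi_h,w\rangle$ with $\|w\|_2\le B$ that take values in $[0,1]$. It is convex and compact. It contains $0$, $1$, $r_h$, the function $P_hv$ for every $v:\mathcal S\to[0,1]$, and $q_h:=Q_h^*/H$. Define

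$$\mathcal U_h=\{[f-f'+t]_0^1: f,f'\in\mathcal V_h,\ |t|\le1\}\supseteq\mathcal V_h,\qquad \mathcal G_h=\mathrm{conv}(\mathcal U_h\cup-\mathcal U_h).$$

Let $c_0\ll c_1\ll c_2$ be large absolute constants, and put

$$\gamma=H\rho^{1/3},\qquad \epsilon=c_1\iota^2\gamma .$$

The candidate importance weights and policies are

$$\Omega_h=\{\min(C,e^{g/\gamma}):g\in\mathcal G_h\},\qquad \Pi_h=\{\pi_h(a|s)\propto e^{-g(s,a)/\gamma}:g\in\mathcal G_h\}.$$

We set $\omega_0=1$, and inside expectations $\omega_h$ means $\omega_h(x_h)$. Finally, let $\mathrm{gap}_f(s,a)=\max_b f(s,b)-f(s,a)$.

**Residual test.** Given pairs $x^1,\dots,x^n$ and responses $y^1,\dots,y^n$, take a $\tau$-net of $\mathcal V_h$ on these pairs. A function $f\in\mathcal V_h$ *passes the $(\tau,\Gamma)$-test* if

$$\Big|\sum_{i\in I}\big(y^i-f(x^i)\big)\Big|\le2\tau|I|+\Gamma$$

for every set $I=\{i:g(x^i)-g'(x^i)>10\tau\}$ with $g,g'$ in the net.

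**Algorithm 1.** Split the data into three folds of $n=\lfloor K/3\rfloor$ episodes. Write $\hat{\mathbb E}_j$ for the average over fold $j$.

*Guess.* A hint consists of a scale $\tau\in\{2^j\rho^{1/4}:j\ge0\}\cap(0,1]$ and, for each $h$, the following objects:

- A coarse value $\tilde q_h$ from a $\sqrt\gamma$-net of $\mathcal V_h$ on $X_h$. Here $X_h$ consists of all $(s,a)$ such that $s$ is a step-$h$ state of fold 1. We set $\tilde q_{H+1}=0$.
- A correction $b_h$ from a $\tau$-net of $3\sqrt\gamma\,(2\mathcal V_h-1)$ on the step-$h$ pairs of fold 2.
- A list of $m=\lceil c_0B^2\iota/\gamma\rceil$ step-$h$ pairs of fold 1, with empirical distribution $\ell_h$.

Let $\Gamma=c_0B^2\iota^2(\tau^{-3}+\gamma^{-1})$. The hint defines the set $\mathcal Q_h$ of all $f\in\mathcal V_h$ that are within $\sqrt\gamma$ of $\tilde q_h$ on $X_h$ and pass the $(\tau,\Gamma)$-test on fold 2, with responses

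$$y=R_h/H+\max_a\tilde q_{h+1}(s_{h+1},a)+b_h(x_h).$$

*Certify.* For each hint, search for $f_h\in\mathcal Q_h$, $\omega_h\in\Omega_h$ and $\pi_h\in\Pi_h$ such that, for all $h$,

$$\hat{\mathbb E}_1[\omega_{h-1}u(s_h,\pi_h)]\le e^{2/H}\,\hat{\mathbb E}_1[\omega_hu(x_h)]+40\epsilon\quad\text{for all }u\in\mathcal U_h,\tag{1}$$

$$\hat{\mathbb E}_1[\omega_{h-1}\,\mathrm{gap}_{f_h}(s_h,\pi_h)]\le40\epsilon,\tag{2}$$

$$\hat{\mathbb E}_1[\omega_hu(x_h)]\le3\ell_h(u)+3\sqrt\gamma+40\epsilon\quad\text{for all }u\in\mathcal V_h.\tag{3}$$

If a solution exists, add the policy of one solution to a list $\mathcal L$.

*Evaluate.* Let $C'=165C$ and $\zeta=c_2H\epsilon$, and index the episodes of fold 3 by $i$. For each $\pi\in\mathcal L$, set $W_0^i=1$. For $h=1,\dots,H$, choose $W_h\in[0,C']^n$ with the largest sum subject to $\sum_iW_h^i\le n$ and

$$\frac1n\sum_iW_h^i\,u(x_h^i)\le\frac1n\sum_iW_{h-1}^i\,u(s_h^i,\pi_h)+\zeta\quad\text{for all }u\in\mathcal V_h.\tag{4}$$

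Ties are broken by a fixed rule. Return the policy $\hat\pi\in\mathcal L$ that maximizes $\hat J(\pi)=\frac1n\sum_{h,i}W_h^iR_h^i$, or any policy if $\mathcal L$ is empty.

**Remark 1.** The algorithm does not use $\Delta$. Knowledge of $C$ can also be removed: run it with $C=1,2,4,\dots$ while $\epsilon\le1$, and return the policy with the largest $\hat J-3H^2\zeta$. By Lemma 4, this is a valid lower confidence bound for every guess of $C$.

### 4.2 The minimax rate under single-policy concentrability

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{SubOpt}(\hat\pi)\lesssim\iota^2H^5\min\Big\{\rho^{1/4},\ \rho^{1/3}+\frac{\rho}{\Delta^3}\Big\}.$$

**Theorem 2 (Lower bound).** Fix $H\ge2$, $B\ge2$, $C\ge4$, $\Delta\le1/4$ and $K\ge CB^2$. For every algorithm there are a linear MDP of norm $B$ with three actions and a behavior policy, satisfying Assumptions 1 and 2, such that

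$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\min\Big\{\rho^{1/4},\ \rho^{1/3}+\frac{\rho}{\Delta^3}\Big\}.$$

This holds even if $\mu$ is known and every supported policy is $C$-covered.

**Remark 2.** The rate has three phases. The gap does not help while $K\lesssim CB^2/\Delta^4$. The rate is then $CB^2/(\Delta^3K)$ until $K\asymp CB^2/\Delta^{9/2}$. After that it is $(CB^2/K)^{1/3}$, and a larger gap gives no further benefit.

### 4.3 When is the fast rate possible?

**Assumption 3 (Strong coverage).** The support of $\mu$ is known, and all supported policies and all optimal policies are $C$-covered.

This includes the classical case in which every policy is $C$-covered.

**Theorem 3 (Dimension-free fast rate).** Under Assumptions 2 and 3, an algorithm that knows neither $\Delta$ nor $C$ attains, with probability at least $1-\delta$,

$$\mathrm{SubOpt}(\hat\pi)\lesssim\iota^2H^9\min\{\rho^{1/4},\ \rho/\Delta^3\}.$$

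For the parameters in Theorem 2, every algorithm has expected suboptimality $\gtrsim\min\{\rho^{1/4},\rho/\Delta^3\}$ on some such instance.

The hard instances of Theorem 2 satisfy all of Assumption 3 except the coverage of *every* optimal policy. That single change moves the exponent from $1$ to $1/3$. It also matters in fixed dimension.

**Proposition 1.** For every $K$ and every algorithm, there is a tabular MDP with four states, three actions and $H=2$, with a known behavior policy, such that:

- some optimal policy is covered;
- every positive value of $d_h^\mu$ is at least $1/9$;
- the smallest positive gap is $1/3$;
- $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge1/(48\sqrt K)$.

**Comparing with Nguyen-Tang et al. (2023).** These instances satisfy Assumptions 1–3 of that paper, so its Theorem 2 cannot hold as stated. Its Remark 2 modifies the optimal policy, at states that policy does not reach, to make it supported. The modified policy need not be optimal at those states, but the proof uses its optimality there. Theorem 3 recovers the fast rate for independent episodes when all optimal policies are covered, with no dependence on $d$.

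Ties are not the only obstacle to a dimension-free fast rate.

**Theorem 4 (No ties).** Suppose Assumptions 1 and 2 hold and the optimal action is unique at every state.

(a) An algorithm that knows $C$ and $\Delta$ attains $\mathrm{SubOpt}(\hat\pi)\lesssim\iota H^{9/2}\sqrt\rho/\Delta$ with probability at least $1-\delta$.

(b) For $H=3$, $A=2$, $B=C=4$ and $\Delta=1/2$, every algorithm has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim K^{-4/5}$ on some such instance, even if $\mu$ is known.

## 5 Proof Overview

We ignore logarithms and powers of $H$ here. Complete proofs are in the appendices.

**For Theorem 1.** At accuracy $\gamma$, our function classes have entropy about $B^2/\gamma^2$. Estimating returns uniformly over such a class has error $\sqrt\rho/\gamma$, which leads only to $\rho^{1/4}$. The algorithm avoids this in two ways.

First, constraints (1)–(3) involve nonnegative quantities that need to be correct only up to a constant factor. Their uniform error is then $\rho/\gamma^2$. Second, returns are estimated for only about $\exp(B^2/\gamma)$ policies, with error $\sqrt{\rho/\gamma}$. Both errors equal $\gamma$ at $\gamma=\rho^{1/3}$.

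A hint this short describes $Q^*$ and the optimal state distribution only to accuracy $\sqrt\gamma$. That is enough because the two errors multiply. A certified policy has mass at most $\sqrt\gamma$ outside the optimal state distribution, and it loses at most $\sqrt\gamma$ there. On the remaining mass, both its action and the optimal action are covered. The residual test then ranks them correctly, up to a total cost of $\rho/\Delta^3$.

**For Theorem 2.** Each of $B^2/p^2$ states has two tied optimal actions. With probability $p$, one of them leads to a state whose optimal action is never logged, so in practice that action loses order $p$. Telling the two apart takes $1/p$ samples per state. Hence $K\asymp CB^2/p^3$ episodes are needed.

**For Theorem 3.** We run fitted Q-iteration with the residual test in place of least squares. Errors below the gap are harmless, and the total size of the larger errors is of order $1/K$.

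**For Theorem 4.** Without ties, a net at the scale of the gap already determines a near-optimal covered policy. For the lower bound, a risky action is wrong in one of many rare states. We hide from the logs that the optimal policy visits this state much more often than the others.

## 6 Discussion

We have determined the dimension-free, gap-dependent minimax rate of offline RL in linear MDPs, under both single-policy and strong coverage. A gap replaces the dimension in both cases, but only strong coverage preserves the $1/K$ rate.

Several questions remain. Our upper bounds assume independent episodes, and we do not know whether they extend to adaptively collected data. The algorithms use exhaustive search, and the powers of $H$ are not optimized. Without ties, we only locate the optimal exponent in $[1/2,4/5]$.

## A Proof of Theorem 1

In all appendices, "with high probability" means with failure probability at most $\delta/(cHK)$ for a large constant $c$. Each proof uses $O(H\log 2K)$ such events. Lemmas 5–8 are proved in Appendix D. We write $\|f\|_s=\max_a|f(s,a)|$.

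If $\epsilon>1$, the theorem is trivial. So assume $\epsilon\le1$. Then $\gamma\le1$, the numbers $B$, $C$ and $1/\gamma$ are at most $K$, and $CB^2/n\asymp\rho=\gamma^3/H^3$.

### Step 1: One hint is correct

**Lemma 1.** Fix $\tau$ in the grid. With high probability, some hint with scale $\tau$ has the following properties for all $h$:

(i) $q_h\in\mathcal Q_h$.

(ii) $|\ell_h(u)-\mathbb E_{\pi^*}u(x_h)|\le\sqrt\gamma$ for all $u\in\mathcal V_h$.

(iii) Every $f\in\mathcal Q_h$ satisfies

$$C\,\mathbb P_\mu\big(\|f-q_h\|_{s_h}>3\sqrt\gamma\big)\lesssim\epsilon,\qquad C\,\mathbb E_\mu\big(|f-q_h|(x_h)-13\tau\big)_+\lesssim\epsilon+\frac{\iota^2\rho}{\tau^3}.$$

*Proof.* Since $1/\gamma\ge c_1\iota^2$, we have $m\le n/(2C)$. Lemma 7(d) then gives (ii).

Choose $\tilde q_h$ within $\sqrt\gamma$ of $q_h$ on $X_h$. This choice depends only on fold 1. By Lemma 7(b), $\tilde q_h$ and every $f\in\mathcal Q_h$ are within $3\sqrt\gamma$ of $q_h$ in $\|\cdot\|_{s_h}$, each outside a set of $\mu$-probability $O(B^2\iota^2/(\gamma n))$. As $\rho/\gamma\le\gamma$, this gives the first part of (iii).

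Let $v=V^*_{h+1}/H-\max_a\tilde q_{h+1}(\cdot,a)$ and $E=\{s:|v(s)|>3\sqrt\gamma\}$. The function $P_h(v\mathbf 1_{E^c})$ belongs to $3\sqrt\gamma(2\mathcal V_h-1)$. Choose $b_h$ within $\tau$ of it on the step-$h$ pairs $x^i$ of fold 2.

Given fold 1 and these pairs, the responses are independent and each lies in an interval of length 2. Since $|v|\le1$, their conditional means satisfy

$$|\mathbb Ey^i-q_h(x^i)|\le\tau+P_h(E|x^i).$$

By a Chernoff bound, with high probability

$$\sum_iP_h(E|x^i)\lesssim n\,\mathbb P_\mu(s_{h+1}\in E)+\iota\lesssim B^2\iota^2/\gamma .$$

Lemma 8 now gives (i) and the second part of (iii), because $C\Gamma/n\lesssim\epsilon+\iota^2\rho/\tau^3$. ∎

We call this hint *correct*. In the next two steps, we also assume the event of Lemma 7(c) on fold 1.

### Step 2: The correct hint has a solution

**Lemma 2.** For the correct hint, constraints (1)–(3) are feasible.

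*Proof.* We take $f_h=q_h$ and construct the weights and the policy.

*Weights.* Let $\omega^*=d_h^{\pi^*}/d_h^\mu\in[0,C]$, and let $\Psi$ be an antiderivative of $t\mapsto\min(C,e^{t/\gamma})$. Let $g$ minimize $\mathbb E_\mu[\Psi(g)-\omega^*g]$ over the compact convex set $\mathcal G_h$, and put $\omega_h=\Psi'(g)\in\Omega_h$. First-order optimality gives

$$\mathbb E_\mu[(\omega^*-\omega_h)g']\le\mathbb E_\mu[(\omega^*-\omega_h)g]\quad\text{for all }g'\in\mathcal G_h .$$

We bound $(\omega^*-\omega_h)g$ pointwise:

- If $g\le0$, it is at most $|g|e^{-|g|/\gamma}\le\gamma$.
- If $0<g\le\gamma\log C$, it is at most $\omega^*\gamma\log C$.
- If $g>\gamma\log C$, then $\omega_h=C$ and it is nonpositive.

Since $\mathbb E_\mu\omega^*=1$ and $\mathcal G_h$ is symmetric,

$$|\mathbb E_\mu[\omega_hu(x_h)]-\mathbb E_{\pi^*}u(x_h)|\le\gamma(1+\log C)\le\epsilon\quad\text{for all }u\in\mathcal G_h.\tag{5}$$

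*Policy.* Let $g\in\mathcal G_h$ maximize

$$\mathbb E_{\pi^*}\Big[-\gamma\log\sum_ae^{-g(s_h,a)/\gamma}-g(x_h)\Big],$$

and let $\pi_h\propto e^{-g/\gamma}$. We have $g(s,\pi_h)\le\min_ag(s,a)+\gamma\log A$. First-order optimality therefore gives, for all $u\in\mathcal G_h$,

$$\mathbb E_{\pi^*}[u(s_h,\pi_h)-u(x_h)]\le\mathbb E_{\pi^*}[g(s_h,\pi_h)-g(x_h)]\le\gamma\log A\le\epsilon.\tag{6}$$

Taking $u=-q_h$ shows that $\mathbb E_{\pi^*}\mathrm{gap}_{q_h}(s_h,\pi_h)\le\epsilon$.

*Constraints.* For any $v:\mathcal S\to[0,1]$, applying (5) to $P_{h-1}v$ gives

$$\mathbb E_\mu[\omega_{h-1}v(s_h)]\le\mathbb E_{\pi^*}v(s_h)+\epsilon .$$

This is trivially true for $h=1$. Together with (5) and (6), it yields for $u\in\mathcal U_h$

$$\mathbb E_\mu[\omega_{h-1}u(s_h,\pi_h)]\le\mathbb E_\mu[\omega_hu(x_h)]+3\epsilon,\qquad\mathbb E_\mu[\omega_{h-1}\mathrm{gap}_{q_h}(s_h,\pi_h)]\le2\epsilon .$$

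By (5), $\mathbb E_\mu\omega_h\le2$, so Lemma 7(c) gives $\hat{\mathbb E}_1\omega_h\le9$. The two additive errors in that lemma are thus at most $10\epsilon$ and $3\epsilon$. Applying it to the last display gives (1) and (2), since $13e+3<40$. Applying it to (5) and using Lemma 1(ii) gives (3). ∎

### Step 3: Every solution is covered and nearly optimal

**Lemma 3.** Every solution $(f,\omega,\pi)$ for the correct hint satisfies, for all $h$,

$$\mathbb E_\pi u(x_h)\le55C\,\mathbb E_\mu u(x_h)+O(H\epsilon)\quad\text{for all }u\in\mathcal U_h,\tag{7}$$

$$\mathbb E_\pi\big(\Delta_h(x_h)/H-26\tau\big)_+\lesssim H\epsilon+\iota^2\rho/\tau^3.\tag{8}$$

*Proof.* Taking $u=1$ in (3) gives $\hat{\mathbb E}_1\omega_h=O(1)$, and hence $\mathbb E_\mu\omega_h=O(1)$. All additive errors in Lemma 7(c) are therefore $O(\epsilon)$. Constraint (1) implies, for an absolute constant $c$,

$$\mathbb E_\mu[\omega_{h-1}u(s_h,\pi_h)]\le e^{4/H}\mathbb E_\mu[\omega_hu(x_h)]+c\epsilon .$$

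We claim that, for all $u\in\mathcal U_h$,

$$\mathbb E_\pi u(x_h)\le e^{4h/H}\big(\mathbb E_\mu[\omega_hu(x_h)]+hc\epsilon\big).$$

For $h=1$, this follows from the preceding inequality. For $h>1$, first apply the claim at step $h-1$ to $P_{h-1}u(\cdot,\pi_h)\in\mathcal V_{h-1}$, and then use the preceding inequality. Since $e^4<55$ and $\omega_h\le C$, the claim proves (7).

Applying the claim to $P_{h-1}v$ also gives, for every $v:\mathcal S\to[0,1]$,

$$\mathbb E_\pi v(s_h)\le55\,\mathbb E_\mu[\omega_{h-1}v(s_h)]+O(H\epsilon).\tag{9}$$

For $h=1$, (9) is trivial. It has three consequences.

- With $v=\mathrm{gap}_{f_h}(\cdot,\pi_h)$, constraint (2) and Lemma 7(c) give $\mathbb E_\pi\mathrm{gap}_{f_h}(x_h)\lesssim H\epsilon$.
- Let $E=\{s:\|f_h-q_h\|_s>3\sqrt\gamma\}$. With $v=\mathbf 1_E$, Lemma 1(iii) gives $\mathbb P_\pi(s_h\in E)\lesssim H\epsilon$.
- Constraint (3) for $P_{h-1}v$, with Lemmas 7(c) and 1(ii), gives $\mathbb E_\pi v(s_h)\le c'\,\mathbb E_{\pi^*}v(s_h)+O(\sqrt\gamma+H\epsilon)$ for an absolute constant $c'\ge1$. This too is trivial for $h=1$.

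In the third statement, let $v$ indicate the states that are more than $c'$ times as likely under $\pi$ as under $\pi^*$. It follows that the law of $s_h$ under $\pi$ splits as $\nu+\nu'$, where $\nu$ is at most $c'$ times the law of $s_h$ under $\pi^*$, and $\nu'(\mathcal S)\lesssim\sqrt\gamma+H\epsilon$.

Write $D=|f_h-q_h|$. For $s$ in the support of $\nu$ and $a^*\sim\pi_h^*(\cdot|s)$,

$$\Delta_h(s,a)/H=q_h(s,a^*)-q_h(s,a)\le\mathrm{gap}_{f_h}(s,a)+D(s,a)+D(s,a^*).$$

The contribution of $\nu$ to (8) is therefore at most

$$\mathbb E_\pi\mathrm{gap}_{f_h}(x_h)+\mathbb E_\pi(D(x_h)-13\tau)_++c'\,\mathbb E_{\pi^*}(D(x_h)-13\tau)_+ .$$

The function $(D-13\tau)_+$ is a sum of two members of $\mathcal U_h$. By (7), Assumption 1 and Lemma 1(iii), this contribution is $O(H\epsilon+\iota^2\rho/\tau^3)$.

For every state we also have

$$\Delta_h(s,a)/H\le\mathrm{gap}_{f_h}(s,a)+6\sqrt\gamma+\mathbf 1_E(s).$$

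So $\nu'$ contributes at most $O(H\epsilon)+6\sqrt\gamma\,\nu'(\mathcal S)=O(H\epsilon)$. ∎

### Step 4: Evaluation

**Lemma 4.** Let $\mathcal L$ be independent of the evaluation fold. Let $C'\ge1$ and $\zeta\ge c\sqrt{C'(B^2+\iota+\log|\mathcal L|)/n}$ for a large constant $c$. With high probability, every $\pi\in\mathcal L$ has $\hat J(\pi)\le J(\pi)+3H^2\zeta$. On the same event, every $\pi\in\mathcal L$ that satisfies

$$\mathbb E_\pi(t-u(x_h))_+\le C'\,\hat{\mathbb E}_3(t-u(x_h))_++\zeta/2\quad\text{for all }h,\ u\in\mathcal V_h,\ t\in[0,1]\tag{10}$$

also has $\hat J(\pi)\ge J(\pi)-6H^3\zeta$.

*Proof.* Define the measure $\alpha_h=\frac1n\sum_iW_h^i\delta_{x_h^i}$. Define measures $\beta_h$ by $\beta_1=d_1^\pi$ and $\beta_h(u)=\alpha_{h-1}(P_{h-1}u(\cdot,\pi_h))$.

The weights $W_h$ are determined by the episodes up to their step-$h$ pairs. Given this information, the outcomes $(R_h^i,s_{h+1}^i)$ are independent across $i$. Moreover, $\sum_i(W_h^i/n)^2\le C'/n$.

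Consider the supremum over $u\in\mathcal V_h$ of

$$\Big|\frac1n\sum_iW_{h-1}^iu(s_h^i,\pi_h)-\beta_h(u)\Big|.$$

Its conditional mean is at most $B\sqrt{C'/n}$, by the variance formula for a sum of independent vectors. By McDiarmid's inequality and a union bound, it is at most $\zeta/2$ for all $h$ and $\pi$. Hoeffding's inequality likewise gives $|\frac1n\sum_iW_h^iR_h^i-\alpha_h(r_h)|\le\zeta/2$.

*Upper bound.* Constraint (4) gives $\alpha_h(u)\le\beta_h(u)+2\zeta$ on $\mathcal V_h$. By induction on $h$,

$$\beta_h(g)\le d_h^\pi(g)+2(h-1)\zeta,\qquad\alpha_h(u)\le d_h^\pi(u)+2h\zeta\tag{11}$$

for every $[0,1]$-valued $g$ and every $u\in\mathcal V_h$. The first inequality uses $P_{h-1}g(\cdot,\pi_h)\in\mathcal V_{h-1}$. Taking $u=r_h$ and summing proves the upper bound.

*Lower bound.* Let $\lambda$ be the pointwise minimum of $\beta_h$ and $d_h^\pi$. By (11), its mass is at least $\beta_h(1)-2(h-1)\zeta$. For $W\in[0,C']^n$ and $(u,t)\in\mathcal V_h\times[0,1]$, put

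$$\Phi(W;u,t)=\lambda(t-u)-\frac1n\sum_iW^i\big(t-u(x_h^i)\big).$$

By (10), $\min_W\Phi\le\zeta/2$ for each $(u,t)$. The function $\Phi$ is affine in $W$ and in $(u,t)$. By the minimax theorem, a single $W$ has $\Phi\le\zeta/2$ for all $(u,t)$.

Taking $t=0$ and using $\lambda\le\beta_h$ shows that this $W$ satisfies (4). Taking $(u,t)=(0,1)$ shows that its average is at least $\lambda(1)-\zeta/2$. If its average exceeds 1, scale it down to 1, which preserves both properties.

Since $W_h$ has the largest sum, $\alpha_h(1)\ge\beta_h(1)-(2h-1)\zeta$. As $\beta_1(1)=1$ and $\beta_h(1)=\alpha_{h-1}(1)$, we get $\alpha_h(1)\ge1-h^2\zeta$.

Finally, apply (11) to $(1-r_h)/2\in\mathcal V_h$. This gives $\alpha_h(r_h)\ge d_h^\pi(r_h)-(h^2+4h)\zeta$. Summing over $h$ completes the proof. ∎

### Step 5: Conclusion

By Lemma 5 and $\tau\ge\rho^{1/4}$,

$$\log|\mathcal L|\lesssim HB^2\iota^2\big(\gamma^{-1}+\gamma\rho^{-1/2}\big).$$

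Hence $C\log|\mathcal L|/n\lesssim\iota^2\gamma^2$, so $\zeta=c_2H\epsilon$ meets the requirement of Lemma 4.

Let $\pi\in\mathcal L$ come from a correct hint. By (7) and Lemma 7(a) on fold 3 at scale $\gamma$,

$$\mathbb E_\pi(t-u)_+\le\gamma+55C\,\mathbb E_\mu(t-u-\gamma)_++O(H\epsilon)\le165C\,\hat{\mathbb E}_3(t-u)_++O(H\epsilon).$$

Thus (10) holds for large $c_2$, and

$$\mathrm{SubOpt}(\hat\pi)\le\mathrm{SubOpt}(\pi)+9H^3\zeta=\mathrm{SubOpt}(\pi)+O(\iota^2H^5\rho^{1/3}).$$

It remains to choose the scale. For $\tau=\rho^{1/4}$, summing (8) gives

$$\mathrm{SubOpt}(\pi)\lesssim H^3\epsilon+\iota^2H^2\rho^{1/4}.$$

If $\Delta\ge52H\rho^{1/4}$, we may instead take the largest grid point $\tau\le\Delta/(52H)$. Assumption 2 then gives $\Delta_h\le2(\Delta_h-26H\tau)_+$, so

$$\mathrm{SubOpt}(\pi)\lesssim H^3\epsilon+\iota^2H^5\rho/\Delta^3 .$$

If $\Delta<52H\rho^{1/4}$, this second bound already follows from the first. Since $\rho^{1/3}\le\rho^{1/4}$, Theorem 1 follows. ∎

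## B Proofs of the Other Upper Bounds

### B.1 Upper bound in Theorem 3

We may assume $K\ge H$ and $\rho\le1$. Split the data into $H$ folds, one for each step, and set $\hat v_{H+1}=0$. For $h=H,\dots,1$, do the following.

1. Form the responses $R_h/H+\hat v_{h+1}(s_{h+1})$ on fold $h$.
2. Choose $\hat f_h\in\mathcal V_h$ with $\hat f_h\le(H-h+1)/H$ that passes the $(\tau,c_0B^2\iota^2/\tau^3)$-test for every dyadic $\tau\in[1/K,1]$. Take $\hat f_h=0$ if there is none.
3. Let $\hat\pi_h$ be greedy for $\hat f_h$ among supported actions, and set $\hat v_h=\hat f_h(\cdot,\hat\pi_h)$.

The regression target $g_h=r_h/H+P_h\hat v_{h+1}$ lies in $\mathcal V_h$, is at most $(H-h+1)/H$, and is independent of fold $h$. By Lemma 8, with high probability $D_h=|\hat f_h-g_h|$ satisfies, at all these scales,

$$C\,\mathbb E_\mu(D_h-13\tau)_+\lesssim H\iota^2\rho/\tau^3 .$$

Let $\pi^\dagger$ agree with $\hat\pi$ wherever $\hat\pi$ has zero gap, and take a zero-gap action elsewhere. It is optimal, so it is covered and uses only supported actions along its trajectories.

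Run $\hat\pi$ and $\pi^\dagger$ together until the first step $T$ at which they differ. Let $Z=(V_T^*-V_T^{\hat\pi})(s_T)$, with $Z=0$ if they never differ. Then $\mathrm{SubOpt}(\hat\pi)=\mathbb EZ$, and either $Z=0$ or $Z\ge\Delta$.

Telescoping $V^*/H-\hat v$ along $\pi^\dagger$, and $\hat v-V^{\hat\pi}/H$ along $\hat\pi$, gives

$$\frac ZH\le\mathbb E_{\pi^\dagger}\Big[\sum_{h\ge T}D_h(x_h)\,\Big|\,T,s_T\Big]+\mathbb E_{\hat\pi}\Big[\sum_{h\ge T}D_h(x_h)\,\Big|\,T,s_T\Big].$$

Both policies are $C$-covered, so

$$\mathbb E(Z-26H^2\tau)_+\lesssim H^3\iota^2\rho/\tau^3 .$$

Taking $\tau\asymp\rho^{1/4}$ gives $\mathbb EZ\lesssim H^3\iota^2\rho^{1/4}$. If $\Delta\ge52H^2\rho^{1/4}$, the largest dyadic $\tau\le\Delta/(52H^2)$ gives $\mathbb EZ\lesssim H^9\iota^2\rho/\Delta^3$. Otherwise this second bound follows from the first. ∎

### B.2 Theorem 4(a)

Let $\xi=\Delta/(7H)$ and $\zeta=c\,\iota H^{3/2}\sqrt\rho/\Delta$ for a large constant $c$. We may assume $\zeta\le1$. Let $\mathcal L$ consist of the greedy policies of all sequences drawn from $\xi$-nets of $\mathcal V_h$ on $X_h$. Then $\log|\mathcal L|\lesssim H^3B^2\iota^2/\Delta^2$. Run the evaluation step with this $\zeta$ and $C'=3C$.

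Let $\pi\in\mathcal L$ be greedy for net points within $\xi$ of the $q_h$. Since $6\xi<\Delta/H$, it takes the unique optimal action outside the exceptional sets of Lemma 7(b). By Assumption 1, its trajectory law is within $O(\iota^2H^3\rho/\Delta^2)\le\zeta/4$ of that of $\pi^*$ in total variation.

Lemma 7(d) with $M=\lfloor n/(2C)\rfloor$ gives $\mathbb E_{\pi^*}u\le3C\,\hat{\mathbb E}_3u+\zeta/4$ for all $u\in\mathcal U_h$. So $\pi$ satisfies (10), and Lemma 4 gives $\mathrm{SubOpt}(\hat\pi)\le H\zeta+9H^3\zeta$. ∎

## C Proofs of the Lower Bounds

We use the following form of Assouad's lemma. Let instances be indexed by $\sigma\in\{\pm1\}^m$. Suppose every policy loses at least $\frac wm\sum_j\pi_1(a\ne\sigma_j\,|\,j)$. Suppose also that flipping one sign changes the law of the data by at most $1/2$ in total variation. Then every algorithm has average loss at least $w/4$.

In C.1 and C.2, the actions are $-1,0,+1$, rewards are Bernoulli, and there is a sink state $z$. Any pair not described has reward zero and leads to $z$. The behavior policy is uniform at $z$. At the step-1 states $j\in\{1,\dots,m\}$, it plays each of $\pm1$ with probability $1/C$.

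For $a=\pm1$, the feature is $\phi_1(j,a)=(e_0+ae_j)/\sqrt2$, where the $e_j$ are orthonormal. All other step-1 pairs share one further unit coordinate. A function equal to $b_0+ab_j$ on the former pairs and to $b'$ on the latter has squared norm $2b_0^2+2\sum_{j\ge1}b_j^2+b'^2$.

### C.1 The term $\min\{\rho^{1/4},\rho/\Delta^3\}$

Set

$$\alpha=\max\{\Delta,\rho^{1/4}/4\}\le\tfrac14,\qquad m=\lfloor B^2/(4\alpha^2)\rfloor,\qquad p=\rho/(704\alpha^4)<1 .$$

The initial state is each $j$ with probability $p/m$, and $z$ otherwise. For $a=\pm1$, let $r_1(j,a)=1/2+a\sigma_j\alpha$. All transitions go to $z$.

The squared reward norm is $1/2+2m\alpha^2\le B^2$, and the squared transition norm is at most $3\le B^2$. Positive gaps are at least $2\alpha\ge\Delta$. Every policy is $C$-covered.

Flipping one sign gives KL divergence at most

$$K\cdot\frac{2p}{Cm}\cdot22\alpha^2\le\frac{352\,p\alpha^4}{\rho}=\frac12 .$$

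By Pinsker's inequality, Assouad's lemma applies with $w=2p\alpha$. The risk is $\gtrsim\rho/\alpha^3\asymp\min\{\rho^{1/4},\rho/\Delta^3\}$. This proves the lower bound in Theorem 3.

### C.2 The term $\rho^{1/3}$

Set $p=\rho^{1/3}/6$ and $m=\lfloor B^2/(8p^2)\rfloor$. The initial state is uniform on $\{1,\dots,m\}$.

- Action $\sigma_j$ has mean reward $1/2$ and leads to $z$.
- Action $-\sigma_j$ has mean reward $1/2-p$. It leads to a state $y$ with probability $p$, and to $z$ otherwise.
- At $y$, one hidden action $a^\circ\in\{\pm1\}$ has reward 1. The behavior policy always plays $0$ at $y$.

At step 1, the squared reward norm is at most $1/2+mp^2/2\le B^2$. The squared transition norm is at most $3+2mp^2\le B^2$. At step 2, three orthonormal features suffice.

Both actions $\pm1$ have optimal value $1/2$ at $j$, and all positive gaps are at least $1/2$. Playing $\sigma_j$ is optimal and never reaches $y$. Every supported policy is $C$-covered. In particular, it reaches $y$ with probability at most $p$, while $\mu$ does so with probability $p/C$.

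The data do not depend on $a^\circ$. Averaged over $a^\circ$, any policy earns at most $1/2$ at $y$. Every action other than $\sigma_j$ therefore loses at least $p/2$.

Flipping $\sigma_j$ changes the law of the data in total variation by at most

$$K\cdot\frac2{Cm}\cdot2p\le\frac{64p^3}{\rho}<\frac12 .$$

Assouad's lemma gives risk at least $p/8$. Together with C.1, this proves Theorem 2. ∎

### C.3 Proposition 1

Let $p=1/(6\sqrt K)$, and let $\sigma,a^\circ\in\{\pm1\}$ be hidden. From the initial state, action $a=\pm1$ leads to $y_a$ with probability $p$, and to $z$ otherwise. Its reward is Bernoulli with mean $2/3-p\mathbf 1\{a\ne\sigma\}$. Action $0$ has reward zero and leads uniformly to $\{y_{-1},y_{+1},z\}$. At step 2, the pair $(y_{-\sigma},a^\circ)$ has reward 1, and all other pairs have reward 0. All remaining pairs have reward zero and lead to $z$.

The behavior policy is uniform at step 1 and plays $0$ at step 2. Its positive occupancies are at least $1/9$. The optimal values of the actions $\pm1$ are both $2/3$, and that of action $0$ is $1/3$. An optimal policy that starts with $\sigma$ and plays $0$ at $y_\sigma$ and $z$ is covered.

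The data do not depend on $a^\circ$, and the KL divergence between the two values of $\sigma$ is at most $3Kp^2\le1/2$. As in C.2, any first action other than $\sigma$ loses at least $p/2$ on average. The risk is at least $p/8$. ∎

### C.4 Theorem 4(b)

Choose an integer $N\ge2$ with $N\asymp K^{1/5}$ and $K\le cN^5$, where $c$ is a small constant. Let $Z$ be a set of $N^5$ states. The hidden parameters are a uniformly random subset $G\subset Z$ of size $N^4$ and an independent uniform index $i^*\in\{1,\dots,N\}$. The actions are $0$ and $1$.

**Construction.** At steps 1 and 2, the reward equals the action.

- *Step 1.* Action 0 leads to a uniform state of $Z$. Action 1 leads to a uniform state of $G$ with probability $N^{-2}$, and otherwise to a state $z_0$.
- *Step 2.* At $z\in Z$, action 1 produces a *hit* with probability $N^{-2}$. Without a hit, the next state is $y_0$. After a hit, a fair coin is tossed. On heads, the next state is uniform on $y_1,\dots,y_N$. On tails, it is $y_{i^*}$ if $z\in G$, and uniform on the other $N-1$ of these states if $z\notin G$.
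- *Step 3.* Action 0 pays $1/2$. Action 1 pays $1$, except at $y_{i^*}$, where it pays $0$.

States that cannot occur at a step are copies of a reachable state outside $Z\cup\{y_1,\dots,y_N\}$. The behavior policy plays action 1 with probability $1/N$ on $Z$ and on $y_1,\dots,y_N$, and with probability $1/2$ elsewhere.

**Assumptions.** Optimal actions are unique and all positive gaps are at least $1/2$.

Use the features $(e_0+e_s)/\sqrt2$ for action 1 at $s\in Z$ and at $s\in\{y_0,\dots,y_N\}$. At most two further coordinates per step cover the other pairs. For $\|v\|_\infty\le1$, we have $P_2v(z,1)=b_0+b\mathbf 1_G(z)$ with $|b_0|\le1$ and $|b|\le2N^{-2}$. Its squared norm is at most $2+8+2=12$. The other squared norms are at most $5$, so $B=4$ suffices.

For $z\in G$, the optimal occupancy is $N^{-6}$ and the behavior occupancy is at least half of that. Each $y_i$ with $i\ge1$ has behavior probability at least $N^{-4}/2$. The optimal occupancy is at most $N^{-4}$ at $(y_{i^*},0)$, and equals $N^{-5}/2$ at the other pairs $(y_i,1)$ with $i\ge1$. These ratios, and those at the remaining states, are at most $4$.

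**The data hide $i^*$.** First reveal steps 1 and 2 of every episode, and which episodes are hits. Let $G_0$ be the set of states in $Z$ that were reached through action 1. Given this information, $i^*$ is uniform and $G$ is uniform among the sets of size $N^4$ containing $G_0$.

We have $\mathbb E|G_0|\le cN^3$, and the expected number of hits is at most $cN^2$. The expected number of hits that began with action 1 is at most $c$. The expected number of other hits whose state lies in $G_0$ or is shared with another hit is at most $2c^2$. So, except with probability $O(\sqrt c)$:

- $|G_0|\le N^3$;
- there are at most $\sqrt c\,N^2$ hits;
- their states are distinct and lie outside $G_0$.

Now reveal, one at a time, whether each hit state lies in $G$. Each conditional probability has the form $(N^4-k)/(N^5-k')$ with $0\le k\le k'\le2N^3$. It is within $4N^{-2}$ of $1/N$. The memberships can therefore be coupled with independent Bernoulli$(1/N)$ variables, with failure probability at most $4\sqrt c$.

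Under those independent variables, the destinations of the hits are independent and uniform, whatever $i^*$ is. The probability that action 1 is ever played at $y_{i^*}$ is then at most $\sqrt c$. Thus the data and $i^*$ are within total variation $O(\sqrt c)$ of a pair in which $i^*$ is uniform and independent of the data.

**Loss.** Let $p_i=\hat\pi_3(1|y_i)$. Every deviation from $\pi^*$ costs at least $1/2$, so

$$\mathrm{SubOpt}(\hat\pi)\ge\frac{N^{-4}}2\Big[\frac{p_{i^*}}2+\frac1{2N}\sum_{i\ne i^*}(1-p_i)\Big].$$

The bracket lies in $[0,1]$. Its mean is at least $1/4$ when $i^*$ is uniform and independent of the data. For small $c$, its true mean is therefore at least $1/8$. The risk is $\gtrsim N^{-4}\asymp K^{-4/5}$. ∎

## D Auxiliary Lemmas

**Lemma 5 (Nets).** For $\xi\in(0,1]$, every subset of $\mathcal G_h$ has a $\xi$-net on any $M$ points of log-size $O(B^2\xi^{-2}\log^2(2M/\xi))$. In all our applications, this is $O(B^2\iota^2/\xi^2)$.

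*Proof.* Let $\sigma_i$ be independent random signs. For any $k$ points, $\mathbb E\sup_{f\in\mathcal V_h}|\sum_i\sigma_if(x^i)|\le B\sqrt k$. By the contraction principle and convexity,

$$\mathbb E\sup_{g\in\mathcal G_h}\Big|\sum_{i=1}^k\sigma_ig(x^i)\Big|\le6B\sqrt k.\tag{12}$$

If the points are shattered with margin $\xi$, the left side is at least $k\xi$. The fat-shattering dimension at scale $\xi$ is thus at most $36B^2/\xi^2$.

We use the following result of Alon et al. (1997). There is an absolute constant $c>0$ such that a class of $[-1,1]$-valued functions with fat-shattering dimension $k$ at scale $c\xi$ has a $\xi$-net on any $M$ points of log-size $O((1+k)\log^2(2M/\xi))$. The lemma follows. ∎

**Lemma 6 (Relative deviations).** Let $\hat{\mathbb E}$ be the average over $n$ i.i.d. samples, and let $(F_\theta,F'_\theta)$ be a family of pairs of $[0,1]$-valued functions. Suppose that on any $2n$ points there are $N$ vectors such that, for each $\theta$, one of them lies coordinatewise above $F_\theta$ and below $F'_\theta$. For $\eta\in(0,1)$, with probability at least $1-2\delta'$, every $\theta$ satisfies

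$$(1-\eta)\,\mathbb EF_\theta\le(1+\eta)\,\hat{\mathbb E}F'_\theta+\frac{\log(N/\delta')}{\eta n},$$

and the same inequality with $\mathbb E$ and $\hat{\mathbb E}$ exchanged.

*Proof.* Let $Y=\sup_\theta\eta n[(1-\eta)\mathbb EF_\theta-(1+\eta)\hat{\mathbb E}F'_\theta]$. By Jensen's inequality, $\mathbb Ee^Y$ can only increase if we replace $\mathbb EF_\theta$ by its average over an independent sample. Swap the two $i$-th points according to a random sign $\sigma_i$. Conditionally on the $2n$ points, the resulting expectation is at most

$$\sum_{(v,v')}\mathbb E_\sigma\exp\Big(\eta\sum_i\sigma_i(v_i'-v_i)-\eta^2\sum_i(v_i+v_i')\Big)\le N .$$

Here the sum is over the $N$ vectors, which we may take in $[0,1]^{2n}$, and we used $(v_i'-v_i)^2\le v_i+v_i'$. Markov's inequality gives the first claim. The second is symmetric. ∎

**Lemma 7.** Fix a step $h$, a scale $\xi\in[1/(7K),1]$, and a fold of $n$ episodes with average $\hat{\mathbb E}$. Each of the following holds with high probability.

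(a) For all $f,f'\in\mathcal V_h$ and $|t|\le1$,

$$\mathbb E_\mu[f-f'+t-\xi]_0^1\le3\,\hat{\mathbb E}[f-f'+t]_0^1+O\big(B^2\iota^2/(\xi^2n)\big).$$

(b) Every $f\in\mathcal V_h$ with $\|f-q_h\|_s\le2\xi$ at all step-$h$ states of the fold satisfies

$$\mathbb P_\mu(\|f-q_h\|_{s_h}>3\xi)\lesssim B^2\iota^2/(\xi^2n).$$

(c) Let $n=\lfloor K/3\rfloor$ and $\epsilon\le1$. Let $F$ be $\omega_hu(x_h)$ or $\omega_{h-1}u(s_h,\pi_h)$, and write $\omega$ for its weight. Uniformly over the candidate weights, $\pi_h\in\Pi_h$, and $u\in\mathcal U_h\cup\{\mathrm{gap}_f:f\in\mathcal V_h\}$,

$$\mathbb E_\mu F\le e^{1/H}\hat{\mathbb E}F+\epsilon(1+\hat{\mathbb E}\omega),\qquad\hat{\mathbb E}F\le e^{1/H}\mathbb E_\mu F+\epsilon(1+\mathbb E_\mu\omega).$$

(d) Suppose Assumption 1 holds, $n\ge cC\iota$ for a large constant $c$, and $1\le M\le n/(2C)$. The fold contains $M$ step-$h$ pairs whose empirical distribution $\ell$ satisfies

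$$\sup_{u\in\mathcal U_h}|\ell(u)-\mathbb E_{\pi^*}u(x_h)|\lesssim B\sqrt{\iota/M}.$$

*Proof.* For (a), approximate $f$, $f'$ and $t$ within $\xi/6$ by net points $\tilde f$, $\tilde f'$ and $\tilde t$. The function $[\tilde f-\tilde f'+\tilde t-\xi/2]_0^1$ lies between the two functions in the statement. Apply Lemmas 5 and 6 with $\eta=1/2$.

For (b), approximate $f$ within $\xi/2$ at all actions of the given states. The indicator of $\{\|\tilde f-q_h\|_s>5\xi/2\}$ lies between the indicators for $f$ at thresholds $3\xi$ and $2\xi$. Apply the same two lemmas.

For (c), let $\eta=1/(13H)$ and $G=F+\gamma\omega\in[0,2C]$. The function $G$ is built from at most three members of $\mathcal G_{h-1}\cup\mathcal G_h$. Replace them by points of $\gamma\eta$-nets. This changes $\log\omega$ by at most $\eta$, each $\log\pi_h(a|s)$ by at most $2\eta$, and $\log(u+\gamma)$ by at most $2\eta$. The resulting function lies between $e^{-5\eta}G$ and $e^{5\eta}G$.

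Apply Lemma 6 to this pair divided by $4C$, with $\log N\lesssim B^2\iota^2H^2/\gamma^2$. The multiplicative factor is $e^{10\eta}(1+\eta)/(1-\eta)\le e^{1/H}$. The additive error is $O(\iota^2H^3\rho/\gamma^2)=O(\iota^2\gamma)$. Since $F\le G=F+\gamma\omega$, the claim follows for large $c_1$.

For (d), keep each pair $x$ independently with probability $d_h^{\pi^*}(x)/(Cd_h^\mu(x))$. With high probability at least $n/(2C)$ pairs are kept, and the kept pairs are i.i.d. from $d_h^{\pi^*}$. Apply symmetrization, (12) and McDiarmid's inequality to the first $M$ of them. ∎

**Lemma 8 (Residual test).** Let $x^1,\dots,x^n$ be i.i.d. from $d_h^\mu$, and let $\tau\in[1/K,1]$. Given these pairs, suppose the responses are independent, each lies in an interval of length 2, and $|\mathbb Ey^i-q(x^i)|\le\tau+\beta_i$ for some $q\in\mathcal V_h$ and $\beta_i\ge0$. With high probability, the following holds for every $\Gamma\ge\sum_i\beta_i+cB^2\iota^2/\tau^3$, where $c$ is a large constant. The function $q$ passes the $(\tau,\Gamma)$-test, and every $f$ that passes satisfies

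$$\mathbb E_\mu(|f-q|-13\tau)_+\lesssim\Gamma/n .$$

*Proof.* The test sets depend only on the pairs. By Lemma 5 and Hoeffding's inequality, all of them satisfy

$$\Big|\sum_{i\in I}(y^i-\mathbb Ey^i)\Big|\le O\Big(\frac{B\iota\sqrt{|I|}}{\tau}\Big)\le\tau|I|+\frac{cB^2\iota^2}{\tau^3}.$$

Hence $q$ passes.

Suppose $f$ passes too. Let $g$ and $g'$ be net points for $f$ and $q$, and let $I$ be their test set. We have $f-q>8\tau$ on $I$, and $f-q\le12\tau$ at the other sample points. Therefore

$$\sum_{i\in I}(f-q)(x^i)\le4\tau|I|+2\Gamma\le\frac12\sum_{i\in I}(f-q)(x^i)+2\Gamma .$$

It follows that $\hat{\mathbb E}(f-q-12\tau)_+\le4\Gamma/n$. The same holds with $f$ and $q$ exchanged. If $12\tau>1$, the lemma is trivial. Otherwise, Lemma 7(a) at scale $\tau$ transfers these two bounds to $d_h^\mu$. ∎
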